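# Sharp Distortion Bounds for Linearizing the Hierarchical Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds based on hierarchical optimal transport compare two domains, each made of $k$ structures of $m$ samples, through the Hierarchical Wasserstein distance $\mathcal{HW}_1$. This term must be computed jointly for each pair of domains. We determine the price of replacing it by an $L_1$ distance between mean embeddings, a class that contains kernel, sliced and tree divergences. For samples on a grid of side $m$ and $2\le k\le 2^{\sqrt m}$, the smallest possible loss is a factor $\Theta(\log k\log m)$ on the line and $\Theta(\log k\log^2 m)$ in every fixed dimension $d\ge2$. For the classical Wasserstein distance the corresponding factors are $1$ and $\Theta(\log m)$. We also prove that an arbitrary nonlinear representation of planar domains in $L_1$ loses $\Omega(\log k\sqrt{\log m})$, and that the loss becomes polynomial in the sample size for deep hierarchies.

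## 1. Introduction

A generalization bound for domain adaptation is useful to the extent that its divergence term can be evaluated and minimized. Redko et al. (2017) gave bounds in which this term is the Wasserstein distance $\mathcal W_1$. El Hamri et al. (2022) then viewed each domain as a measure $\hat\varphi$ over its classes or clusters, and stated bounds of the form

$$\epsilon_{\mathcal T}(h)\le\epsilon_{\mathcal S}(h)+\mathcal{HW}_1(\hat\varphi_{\mathcal S},\hat\varphi_{\mathcal T})+\text{sampling term}+\lambda, \tag{1}$$

together with semi-supervised and multi-source versions. The divergence in (1) records which structures are aligned. Its definition, however, involves $k^2$ inner transport problems for each source. It would be preferable to summarize each domain once by a vector, ideally the average of one feature vector per structure, and then compare the summaries. We ask how much of $\mathcal{HW}_1$ such an improvement can retain.

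For the classical distance, the answer is known. On the line, cumulative distribution functions represent $\mathcal W_1$ exactly in $L_1$. On a planar grid of side $m$, random quadtrees lose a factor $O(\log m)$ (Charikar, 2002; Indyk and Thaper, 2003). Naor and Schechtman (2007) proved that $\Omega(\sqrt{\log m})$ is necessary. Gartland and Ostrovskii (2026) recently obtained the sharp bound $\Omega(\log m)$, which Gartland et al. (2026) extended to higher-dimensional grids. The sharp bound on Hamming cubes is due to Khot and Naor (2006).

For the hierarchical distance, these results leave a wide interval. Composing quadtrees with the embedding of Andoni et al. (2008) gives a loss of $O(\log k\log^2m)$ in the plane. Applying the known lower bounds to either level gives only $\Omega(\log k+\log m)$. It is therefore unclear whether the losses of the two levels add or multiply, and whether the third logarithm is an artifact. Other substitutes for $\mathcal{HW}_1$, such as that of Catalano and Lavenant (2024), aim at a small sample complexity rather than a multiplicative comparison.

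**Contributions:** We show that, for mean embeddings, all three logarithms are necessary.

1. We prove a product formula for the cost of one level of hierarchy, valid for structures built from an arbitrary finite metric space (Theorem 9).
2. We deduce the optimal loss for $\mathcal{HW}_1$ in every fixed dimension (Theorem 15). In the plane with $k=m$, this raises the lower bound from $\log m$ to the optimal $\log^3m$.
3. Without any linearity assumption, we prove the lower bound $\log k\sqrt{\log m}$ (Theorem 16). It implies that $\mathcal{HW}_1$ cannot be reduced with bounded loss to classical transport on a space of polynomial size. The argument iterates over deeper hierarchies (Theorem 18).

**Outline.** Section 2 fixes the setting and recalls the upper bounds. Section 3 studies one level of hierarchy in the abstract. Section 4 applies the results to $\mathcal{HW}_1$, and Section 5 lists the questions that remain.

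## 2. Preliminary Knowledge

The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except in the upper bound of Theorem 15, where they depend on $d$. An unlabeled norm is that of $L_1$.

### 2.1 Optimal Transport

**Definition 1 (Wasserstein distance).** Let $(Y,d_Y)$ be a metric space. For a signed measure $\sigma$ of total mass zero, put
$$\|\sigma\|_{KR}=\sup\Big\{\int u\,d\sigma\ \Big|\ u:Y\to\mathbb R\text{ is 1-Lipschitz}\Big\}.$$
By Kantorovich–Rubinstein duality, $\mathcal W_1(\mu,\nu)=\|\mu-\nu\|_{KR}$. We write $\mathcal P^k(Y)$ for the set of measures $\frac1k\sum_{i=1}^k\delta_{y_i}$, repetitions allowed, metrized by $\mathcal W_1$.

The product $Y^N$ carries the sum of the coordinate distances. The aspect ratio of a finite space is its diameter divided by its smallest nonzero distance. We use two elementary facts.

- *Padding.* If $k'\le k$, adding $k-k'$ fixed atoms embeds $\mathcal P^{k'}(Y)$ in $\mathcal P^k(Y)$ and multiplies all differences of measures by $k'/k$.
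- *Juxtaposition.* Suppose that measures $\sigma_i$ of mass zero are carried by sets of diameter at most $r$, at mutual distance at least $r$. Then $\|\sum_i\sigma_i\|_{KR}=\sum_i\|\sigma_i\|_{KR}$, because optimal test functions can be taken with values in $[0,r]$ and glued.

**Definition 2 (Structures and domains).** The spaces of structures and of domains are
$$\mathcal E=\mathcal P^m(\{1,\dots,m\}^d),\qquad \mathcal D=\mathcal P^k(\mathcal E),$$
where the grid has the Euclidean metric. The distance on $\mathcal D$ is the Hierarchical Wasserstein distance $\mathcal{HW}_1$ of El Hamri et al. (2022).

### 2.2 $L_1$ Divergences for Domain Adaptation

**Definition 3 (Distortion).** We denote by $c_1(Y)$ the least $\kappa$ for which some $f:Y\to L_1$ satisfies
$$d_Y(y,y')\le\|f(y)-f(y')\|\le\kappa\, d_Y(y,y').$$
We denote by $\mathrm{lin}_k(Y)$ the least $\kappa$ for which some $\Psi:Y\to L_1$ satisfies
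$$\mathcal W_1(\varphi,\psi)\le\Big\|\int\Psi\,d(\varphi-\psi)\Big\|\le\kappa\,\mathcal W_1(\varphi,\psi)\qquad\text{for all }\varphi,\psi\in\mathcal P^k(Y). \tag{2}$$
The middle term is called a *linear divergence*.

For $Y=\mathcal E$, the first inequality in (2) allows the divergence to be substituted in (1). The second measures the loss, and is equivalent to $\Psi$ being $\kappa$-Lipschitz.

The map $\Psi$ may depend on the structure in any way. Linear divergences therefore include:

- the maximum mean discrepancy of any kernel on structures, since Hilbert space embeds linearly and isometrically in $L_1$;
- any average of the sliced distances $\mathcal W_1(g\#\varphi,g\#\psi)$ over real features $g$ of a structure;
- any average of Wasserstein distances on trees chosen independently of the domains.

The quantity $c_1(\mathcal D)$ also allows nonlinear summaries of a whole domain.

Let $Y$ be finite and $f:Y\to L_1$. Integrating the level sets $\{y\mid f(y)(\omega)>t\}$ over $\omega$ and $t$ gives a finite measure $\nu$ on the nonempty proper subsets of $Y$ such that
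$$\|f(y)-f(y')\|=\int|1_S(y)-1_S(y')|\,d\nu(S),\qquad \Big\|\int f\,d\sigma\Big\|\le\int|\sigma(S)|\,d\nu(S) \tag{3}$$
for every $\sigma$ of mass zero. In particular, when only distances matter, $L_1$ may be replaced by a finite-dimensional $\ell_1$.

**Theorem 4 (Charikar, 2002; Fakcharoenphol et al., 2004).** *If $X$ is a metric space with $M\ge2$ points, the space of probability measures on $X$ satisfies $c_1(\mathcal P(X),\mathcal W_1)\le C\log M$.*

The next bound is the construction of Andoni et al. (2008). We include a proof in the form we need.

**Lemma 5 (Upper bound).** *If $Y$ is finite with aspect ratio $\Phi$ and $k\ge2$, then $\mathrm{lin}_k(Y)\le C\,c_1(Y)\log k\,\log(2\Phi)$.*

**Proof.** Scale the nonzero distances to lie in $[1,\Phi]$. Let $\nu$ be the measure in (3) for an optimal $f$, and let cuts arrive as a Poisson process of rate $\nu$. Put $r_j=2^{-j}\Phi$ for $0\le j\le J$, where $J$ is the first index with $r_J<1$. For $j\ge1$, let $\Pi_j$ be the partition generated by the cuts arriving before time $t_j=3\log(2k)/r_j$. Consider the linear divergence
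$$D(\sigma)=\mathbb E\sum_{j=1}^J4r_j\sum_{S\in\Pi_j}|\sigma(S)|.$$
Two points are in the same cell of $\Pi_j$ with probability $e^{-t_j\|f(y)-f(y')\|}$. Hence $D(\delta_y-\delta_{y'})\le24J\log(2k)\,c_1(Y)\,d_Y(y,y')$.

Now let $\sigma$ have at most $2k$ support points. A given pair remains together at the first level with $r_j<d_Y(y,y')$ with probability at most $(2k)^{-3}$. The partitions are nested. So, with probability at least $1/2$, every cell of every $\Pi_j$ meets the support in a set of diameter at most $r_j$.

On this event, choose a support point in each cell that has one, with $\Pi_0=\{Y\}$. Moving the mass $\sigma(S)$ from the point of $S$ to that of its parent gives $\|\sigma\|_{KR}\le\sum_j2r_j\sum_{S\in\Pi_j}|\sigma(S)|$. Thus $D(\sigma)\ge\|\sigma\|_{KR}$. ∎

## 3. The Cost of One Level of Hierarchy

We equip $\mathbb F_2^n$ with the Hamming distance and write $\partial_af(x)=f(x+a)-f(x)$. Inside an expectation, a point $x$ of a cube and a coordinate $i$ are uniform. The first lemma is the coding argument of Khot and Naor (2006).

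**Lemma 6 (Cosets of a code).** *For each $n\ge1$ there are a subspace $\mathcal C\subset\mathbb F_2^n$ of dimension at most $\lfloor n/4\rfloor$ and a vector $v$ at distance at least $n/8$ from $\mathcal C$, such that every $\mathcal C$-invariant $f:\mathbb F_2^n\to L_1$ satisfies*
$$\mathbb E\|\partial_vf(x)\|\le100\,\mathbb E\|\partial_{e_i}f(x)\|.$$

**Proof.** Span $\mathcal C$ by $\lfloor n/4\rfloor$ random vectors. The expected number of nonzero vectors of weight less than $n/100$ in $\mathcal C^\perp$ is zero if $n\le100$. Otherwise it is at most $(100e)^{n/100}2^{-\lfloor n/4\rfloor}<1$. Fix $\mathcal C$ with no such vector. By Hoeffding's inequality, a random $v$ is at distance less than $n/8$ from $\mathcal C$ with probability at most $2^{n/4}e^{-9n/32}<1$.

By (3), we may assume that $f$ takes values in $\{0,1\}$. Its Fourier transform is supported on $\mathcal C^\perp$, so
$$\mathbb E|\partial_vf|\le4\sum_{T\ne0}\hat f(T)^2\le400\sum_T\frac{|T|}n\hat f(T)^2=100\,\mathbb E|\partial_{e_i}f|.\qquad∎$$

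The next lemma shows that detecting second differences at separate scales has an additive cost. A similar principle underlies the work of Cheeger et al. (2011) on the Heisenberg group. On the cube it has a short Fourier proof.

**Lemma 7 (Summation over scales).** *Let $a_p,b_p\in\mathbb F_2^N$ be independent, with independent Bernoulli$(p)$ coordinates. Every $\Psi:\mathbb F_2^N\to L_1$ satisfies*
$$\sum_{p\in\{1/2,1/4,\dots\}}\frac1p\,\mathbb E\|\partial_{a_p}\partial_{b_p}\Psi(x)\|\le16N\,\mathbb E\|\partial_{e_i}\Psi(x)\|.$$

**Proof.** By (3), it suffices to treat a function $f$ with values in $\{0,1\}$. Then
$$\begin{aligned}
\sum_p\frac1p\,\mathbb E|\partial_{a_p}\partial_{b_p}f|&\le\sum_p\frac1p\,\mathbb E|\partial_{a_p}\partial_{b_p}f|^2\\
&\le16\sum_T\hat f(T)^2\sum_p\frac{\min(1,p|T|)^2}p\\
&\le64\sum_T|T|\hat f(T)^2=16N\,\mathbb E|\partial_{e_i}f|.
\end{aligned}$$
The first line holds because the second difference is an integer. The second uses Parseval's identity and $\mathbb P(T\cdot a_p=1)\le\min(1,p|T|)$. The third sums two geometric series. ∎

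We now combine the two lemmas. Taking a product of two codes lets us gain the factor $\log k$ at each scale while keeping a second difference, which can be summed.

**Lemma 8 (Linear divergences on a cube).** *Let $N$ be sufficiently large and $1\le\log_2k\le N^{3/4}$. If $\Psi:\mathbb F_2^N\to L_1$ satisfies the first inequality in (2), then*
$$\mathbb E\|\partial_{e_i}\Psi(x)\|\ge c\log k\,\log N.$$

**Proof.** Let $n=\lfloor\log_2k\rfloor$. Take $\mathcal C,v$ from Lemma 6 and put $\mathcal C'=\mathcal C+v$. Fix a dyadic $p\in[N^{-7/8},\frac14N^{-3/4}]$, and let $A:\mathbb F_2^{2n}\to\mathbb F_2^N$ have independent Bernoulli$(p)$ entries.

For a given column, the number of rows whose only nonzero entry lies in that column is binomial, with mean $Np(1-p)^{2n-1}\ge Np/2$. By Chernoff's bound, all $2n$ such numbers are at least $Np/4$ with probability at least $1-2ne^{-Np/16}\ge1/2$. On this event, $|A\xi|\ge Np|\xi|/4$ for every $\xi$.

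Let $x$ be uniform in $\mathbb F_2^N$. Let $\varphi$ and $\psi$ be the images under $\xi\mapsto x+A\xi$ of the uniform measures on
$$(\mathcal C\times\mathcal C)\cup(\mathcal C'\times\mathcal C')\qquad\text{and}\qquad(\mathcal C\times\mathcal C')\cup(\mathcal C'\times\mathcal C).$$
These two sets are at distance at least $n/8$, and each has $2|\mathcal C|^2\le k$ points. Let $G(\xi)$ be the average of $\Psi(x+A(\xi+\gamma))$ over $\gamma\in\mathcal C\times\mathcal C$. With $\xi,i,j$ uniform,
$$\begin{aligned}
\frac{nNp}{64}&\le\mathbb E\,\mathcal W_1(\varphi,\psi)\le\mathbb E\Big\|\int\Psi\,d(\varphi-\psi)\Big\|\\
&=\tfrac12\,\mathbb E\|\partial_{(v,0)}\partial_{(0,v)}G(\xi)\|\\
&\le5000\,\mathbb E\|\partial_{(e_i,0)}\partial_{(0,e_j)}G(\xi)\|\\
&\le5000\,\mathbb E\|\partial_{a_p}\partial_{b_p}\Psi(x)\|.
\end{aligned}$$
The first line uses the event above, padding and the hypothesis. The second is an identity at $\xi=0$, and the expectation does not depend on $\xi$ because $x$ is uniform. The third applies Lemma 6 once in each factor. The fourth is the triangle inequality, since distinct columns of $A$ are independent.

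Divide by $p$, sum over the at least $c\log N$ admissible values of $p$, and apply Lemma 7. ∎

Lemma 8 bounds the *average* stretch of an edge. This is what allows it to be multiplied by an obstruction inside each coordinate.

**Theorem 9 (Product formula).** *Let $N$ be sufficiently large and $1\le\log_2k\le N^{3/5}$. Every finite metric space $Y$ with at least two points and aspect ratio $\Phi\le N^{1/10}$ satisfies*
$$c\,c_1(Y)\log k\,\log N\le\mathrm{lin}_k(Y^N)\le C\,c_1(Y)\log k\,\log N.$$

**Proof.** The upper bound follows from Lemma 5, since $c_1(Y^N)=c_1(Y)$ and $Y^N$ has aspect ratio $N\Phi$.

For the lower bound, scale the nonzero distances of $Y$ to lie in $[1,\Phi]$. The $L_1$ pseudometrics dominated by $d_Y$ form a compact convex set. The minimax theorem therefore gives a random pair of distinct points $(y,y')$ such that
$$\mathbb E\,\frac{\|f(y)-f(y')\|}{d_Y(y,y')}\le\frac1{c_1(Y)}\qquad\text{for every 1-Lipschitz }f:Y\to L_1.$$
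Replace $y'$ by $y$ with probability $1-1/d_Y(y,y')$. The new pair satisfies
$$\mathbb E\,d_Y(y,y')=1,\qquad\mathbb E\,d_Y(y,y')^2\le\Phi,\qquad\mathbb E\|f(y)-f(y')\|\le1/c_1(Y).$$

Take $B=\lceil8\Phi\rceil$ independent copies to form a pair $(\mathbf y^0,\mathbf y^1)$ in $Y^B$. Changing one coordinate at a time gives $\mathbb E\|f(\mathbf y^0)-f(\mathbf y^1)\|\le B/c_1(Y)$ for every 1-Lipschitz $f:Y^B\to L_1$. By Chebyshev's inequality, the pair is at distance at least $B/2$ with probability at least $1/2$. After conditioning on this event,
$$d_{Y^B}(\mathbf y^0,\mathbf y^1)\ge\frac B2,\qquad\mathbb E\|f(\mathbf y^0)-f(\mathbf y^1)\|\le\frac{2B}{c_1(Y)}. \tag{4}$$

Let $\Psi:Y^N\to L_1$ satisfy (2). Draw $N'=\lfloor N/B\rfloor\ge N^{4/5}$ independent pairs satisfying (4), fix the unused coordinates, and define
$$\Psi'(x)=\frac2B\,\Psi(\mathbf y_1^{x_1},\dots,\mathbf y_{N'}^{x_{N'}}),\qquad x\in\mathbb F_2^{N'}.$$
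By the first part of (4), every realization of $\Psi'$ satisfies the hypothesis of Lemma 8. Apply the second part of (4) to the $i$-th pair, conditionally on the others. This gives
$$c\log k\,\log N'\le\mathbb E\|\partial_{e_i}\Psi'(x)\|\le\frac{4\kappa}{c_1(Y)}.\qquad∎$$

A nonlinear summary sees all the structures of a domain, and could adapt itself to the pairs drawn in this proof. To handle such summaries, we require one point of each pair to determine the other.

**Definition 10 (Gap).** A metric space $Y$ has *gap* $a$ if there are a finite subset $Y'$, an isometric involution $\iota$ of $Y'$, a random point $y\in Y'$ and a number $\delta>0$ such that
$$d_Y(y,\iota y)\ge\delta\ \text{ almost surely},\qquad\mathbb E\|f(y)-f(\iota y)\|\le\delta/a$$
for every 1-Lipschitz $f:Y'\to L_1$. This implies $c_1(Y)\ge a$.

**Lemma 11 (Amplification of the gap).** *If $Y$ has gap $a$ and $k\ge2^{n/4}$, then $\mathcal P^k(Y^n)$ has gap $na/800$.*

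**Proof.** Take $\mathcal C,v$ from Lemma 6. By padding, we may assume $k=|\mathcal C|$. The group $\mathbb F_2^n$ acts isometrically on $(Y')^n$ by applying $\iota$ in the selected coordinates. Put
$$\varphi_{\mathbf y}=\frac1{|\mathcal C|}\sum_{\gamma\in\mathcal C}\delta_{\gamma\cdot\mathbf y}.$$
The map $\mathbf y\mapsto\varphi_{\mathbf y}$ is 1-Lipschitz. Pushing forward by $v$ is an isometric involution of its image, and sends $\varphi_{\mathbf y}$ to $\varphi_{v\cdot\mathbf y}$.

Let the coordinates of $\mathbf y$ be independent copies of $y$, and let $x$ be uniform. The supports of $\varphi_{x\cdot\mathbf y}$ and $\varphi_{(x+v)\cdot\mathbf y}$ are at distance at least $n\delta/8$. For every 1-Lipschitz $F$ with values in $L_1$,
$$\mathbb E\|F(\varphi_{x\cdot\mathbf y})-F(\varphi_{(x+v)\cdot\mathbf y})\|\le100\,\mathbb E\|F(\varphi_{x\cdot\mathbf y})-F(\varphi_{(x+e_i)\cdot\mathbf y})\|\le\frac{100\,\delta}a.$$
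The first inequality is Lemma 6 for fixed $\mathbf y$. The second is the gap of $Y$ in coordinate $i$, with everything else fixed. ∎

## 4. Distortion Bounds for the Hierarchical Wasserstein Distance

### 4.1 A family of planar structures

We need planar samples of polynomial size whose distortion is logarithmic and whose gap is the square root of a logarithm. The first property is a finite form of the theorem of Gartland and Ostrovskii (2026). The second combines a Sobolev inequality, as in Naor and Schechtman (2007), with the matching argument of Ajtai et al. (1984). We prove both with one construction.

Let $\Lambda$ be the piecewise affine function with values $0,\frac12,-1,\frac12,0$ at $0,\frac14,\frac12,\frac34,1$. It is orthogonal to affine functions. Let $\mathcal Q_j$ be the partition of $[0,1]^2$ into squares of side $4^{-j}$. For such a square $Q$, of side $\ell_Q$, let $h_Q$ be the copy of $\Lambda(x_1)\Lambda(x_2)$ on $Q$, extended by zero.

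Then $|h_Q|\le1$, $\int h_Q=0$, and $\int h_Q^2=\beta\ell_Q^2$ for a constant $\beta>0$. The function $\ell_Qh_Q$ is $C$-Lipschitz. The $h_Q$ are pairwise orthogonal, because a coarser one is affine in each variable on a finer square. For $\theta_Q\in[-1,1]$, put
$$\sigma_\theta=\sum_{j=0}^{J-1}\sum_{Q\in\mathcal Q_j}\frac{\theta_Q}{\ell_Q}h_Q\,dx,\qquad b_Q(u)=\frac1{\ell_Q}\int u\,h_Q.$$

**Lemma 12 (Sobolev inequality).** *Every $u$ of bounded variation on $(0,1)^2$ satisfies*
$$\sum_{j\ge0}\Big(\sum_{Q\in\mathcal Q_j}b_Q(u)^2\Big)^{1/2}\le C\,\mathrm{TV}(u).$$

**Proof.** By the coarea formula and complementation, we may assume $u=1_S$, where $S$ has area $|S|\le1/2$ and perimeter $P$. At a level of side $\ell$, Poincaré's inequality in each square gives $\sum_Q|b_Q|\le CP$. Also $|b_Q|\le\min(\ell,|S|/\ell)$. The left side is thus at most
$$C\sqrt P\sum_\ell\min(\ell,|S|/\ell)^{1/2}\le C\sqrt P\,|S|^{1/4}\le CP.$$
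The last step is the relative isoperimetric inequality in the square. ∎

**Lemma 13 (Transport cost).**

(a) *If $\theta_Q=\pm1$ on one level and $\theta_Q=0$ elsewhere, then $\|\sigma_\theta\|_{KR}\ge c$.*

(b) *If $\theta_Q=\sin g_Q$, with $g_Q$ independent standard Gaussians, then $\|\sigma_\theta\|_{KR}\ge c\sqrt J$ with probability at least $c$.*

**Proof.** For (a), the function $\sum_Q\theta_Q\ell_Qh_Q$ is $C$-Lipschitz and has integral $\beta$ against $\sigma_\theta$.

For (b), let $\varepsilon_Q$ be the sign of $\theta_Q$. These signs are uniform and independent of the absolute values. Put
$$u_j=J^{-1/2}\sum_{i<j}\sum_{Q\in\mathcal Q_i}\varepsilon_Q\ell_Qh_Q.$$
Call $Q\in\mathcal Q_j$ *active* if, for every $i\le j$, we have $|\nabla u_i|\le K$ inside the square of $\mathcal Q_i$ containing $Q$. Let $u$ be the sum defining $u_J$, restricted to active squares. The active squares containing a point form an initial sequence of levels, so $u$ is $(K+C)$-Lipschitz.

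Inside a square of $\mathcal Q_i$, the gradient $\nabla u_i$ oscillates by at most $C\sum_{l<i}4^{l-i}\le C$. At a generic point, $(\nabla u_i)_i$ is a martingale with second moment at most $C$. By Doob's inequality, for a large constant $K$, each square is active with probability at least $1/2$. Orthogonality gives
$$\int u\,d\sigma_\theta=\beta\sqrt J\,X,\qquad X=\frac1J\sum_{Q\text{ active}}|\theta_Q|\ell_Q^2.$$
Since $0\le X\le1$ and $\mathbb EX\ge c$, the claim follows. ∎

It remains to pass to finite samples. We do so by smoothing, as in proofs of Bourgain's discretization theorem (Giladi et al., 2012).

**Lemma 14 (Planar structures).** *Let $J$ be sufficiently large and $q=16^J$. There is a family $Y_J$ of multisets of $6q^8$ points of $\{1,\dots,q\}^2$, metrized by the $KR$ norm of the difference of counting measures, such that $c_1(Y_J)\ge cJ$ and $Y_J$ has gap $c\sqrt J$.*

**Proof.** Let $V=\{1,\dots,q\}^2$, fix $o\in V$, and put $R=q^6$. The family consists of
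$$y(z)=\sum_{x\in V}\big[(3R+z_x)\delta_x+(3R-z_x)\delta_o\big],\qquad z\in\mathbb Z^V,\quad|z|_\infty\le3R.$$
For real $z$, define the seminorm $[z]=\|\sum_xz_x(\delta_x-\delta_o)\|_{KR}\le2q|z|_1$. The distance between $y(z)$ and $y(z')$ is $[z-z']$. Hence $\iota y(z)=y(-z)$ is an isometric involution.

Identify $V$ with the $q^2$ cells of side $1/q$ in the unit square, and put $\zeta_\theta(x)=q^4\sigma_\theta(\text{cell }x)$. The total variation of $\sigma_\theta$ is at most $4^J=\sqrt q$. Moving its mass to the cell centers gives
$$|\zeta_\theta|_1\le q^{9/2},\qquad[\zeta_\theta]\ge q^5\|\sigma_\theta\|_{KR}-q^{9/2}. \tag{5}$$
Rounding the coordinates of a vector changes its seminorm by at most $2q^3$.

*Smoothing.* Let $f$ be a 1-Lipschitz map from $Y_J$ to a finite-dimensional $\ell_1$, and write $f(z)$ for $f(y(z))$. With $U$ uniform on $[0,q]^V$, set
$$\tilde f(z)=\mathbb Ef(\lfloor z+U\rfloor),\qquad|z|_\infty\le2R.$$
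This function is Lipschitz, and
$$\|\tilde f(z)-f(z')\|\le Cq^4\qquad\text{for integer }z'\text{ with }|z-z'|_\infty\le2. \tag{6}$$

For almost every $z$, the partial derivative $D_x\tilde f(z)$ is an average of $f(w+e_x)-f(w)$. In this average, $w_x$ is uniform on $\{\lfloor z_x\rfloor,\dots,\lfloor z_x\rfloor+q-1\}$, and the other coordinates are those of $\lfloor z+U\rfloor$. This law is within total variation distance $1/q$ of the law of $\lfloor z+U\rfloor$, and each increment has norm at most $2q$. For neighbors $x,x'$ we have $\|f(w+e_x)-f(w+e_{x'})\|\le1$. Therefore
$$\|D_x\tilde f(z)\|\le2q,\qquad\|D_x\tilde f(z)-D_{x'}\tilde f(z)\|\le9.$$

Let $u_z^\alpha$ be the function equal on cell $x$ to the $\alpha$-th coordinate of $D_x\tilde f(z)$. Then $\sum_\alpha\mathrm{TV}(u_z^\alpha)\le18q$. Using Lemma 12 for the inequality, we obtain
$$D\tilde f^\alpha(z)\,\zeta_\theta=q^4\sum_Q\theta_Q\,b_Q(u_z^\alpha),\qquad\sum_\alpha\sum_j\Big(\sum_{Q\in\mathcal Q_j}b_Q(u_z^\alpha)^2\Big)^{1/2}\le Cq. \tag{7}$$

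*Distortion.* Choose a uniform level $j<J$, and let $\theta$ consist of independent signs on that level and zeros elsewhere. Let $z$ be uniform on $[-R,R]^V$. Then
$$\begin{aligned}
\mathbb E\|f(\lfloor z+\zeta_\theta\rfloor)-f(\lfloor z\rfloor)\|&\le\int_0^1\mathbb E\|D\tilde f(z+t\zeta_\theta)\zeta_\theta\|\,dt+Cq^4\\
&\le\mathbb E\|D\tilde f(z)\zeta_\theta\|+Cq^4\\
&\le Cq^5/J.
\end{aligned}$$
The first line uses (6). In the second, the shift changes the law of $z$ by at most $|\zeta_\theta|_1/(2R)$ in total variation, and the integrand is at most $2q|\zeta_\theta|_1$. The third follows from Cauchy–Schwarz over the signs and (7).

By (5) and Lemma 13(a), the two multisets are at distance at least $cq^5$. Hence $c_1(Y_J)\ge cJ$.

*Gap.* Let $\theta=\sin g$ as in Lemma 13(b), and put $w=\lfloor\zeta_\theta\rfloor$. For almost every $z\in[0,1]^V$, the chain rule applies to $H(g)=\tilde f(z+\zeta_{\sin g})$ at almost every $g$. Fix such a $z$. We use the Gaussian inequality $\mathbb E|G-\mathbb EG|\le\sqrt{\pi/2}\,\mathbb E|\nabla G|_2$, valid for real Lipschitz $G$ (Pisier, 1986). Then
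$$\begin{aligned}
\mathbb E\|f(w)-f(-w)\|&\le\mathbb E\|H(g)-H(-g)\|+Cq^4\\
&\le C\sum_\alpha\mathbb E|\nabla H^\alpha(g)|_2+Cq^4\\
&\le Cq^5.
\end{aligned}$$
The first line uses (6), the second uses the symmetry of $g$ and the Gaussian inequality, and the third uses (7).

By (5) and Lemma 13(b), $[2w]\ge cq^5\sqrt J$ with probability at least $c$. Conditioning on this event increases the last expectation by at most a constant factor, which gives the gap. ∎

### 4.2 A sharp bound for linear divergences

**Theorem 15.** *Let $m$ be sufficiently large and $2\le k\le2^{\sqrt m}$. The least distortion of a linear divergence with respect to $\mathcal{HW}_1$ on $\mathcal D$ is*
$$\mathrm{lin}_k(\mathcal E)=\begin{cases}\Theta(\log k\,\log m),&d=1,\\ \Theta(\log k\,\log^2m),&d\ge2\text{ fixed}.\end{cases}$$

**Proof.** The aspect ratio of $\mathcal E$ is at most $\sqrt d\,m^2$. We have $c_1(\mathcal E)=1$ for $d=1$, by distribution functions. For $d\ge2$, Theorem 4 gives $c_1(\mathcal E)\le Cd\log m$. Lemma 5 yields the upper bounds.

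For the lower bounds, put $N=\lfloor m^{9/10}\rfloor$, so that $\log_2k\le N^{3/5}$.

If $d\ge2$, let $q=16^J$ be the largest power of $16$ not exceeding $m^{1/200}$, and take $Y=Y_J$. Its aspect ratio is at most $12q^9\le N^{1/10}$. Place $N$ copies of $\{1,\dots,q\}^2$ in a coordinate plane, with consecutive copies translated by $3q$. They fit in the grid because $3qN\le m$, and the total number of points satisfies $6q^8N\le m$. By juxtaposition and padding, $\mathcal E$ contains a rescaled isometric copy of $Y^N$. Theorem 9 and Lemma 14 give
$$\mathrm{lin}_k(\mathcal E)\ge\mathrm{lin}_k(Y^N)\ge cJ\log k\,\log N\ge c\log k\,\log^2m.$$

If $d=1$, the same argument applies with $Y=\{\delta_1,\delta_2\}$ and translations by $3$. ∎

Thus, for $d\ge2$, every linear divergence that dominates $\mathcal{HW}_1$ inflates the divergence term of (1) by a factor $c\log k\log^2m$ on some pair of domains. No choice of kernel, slicing features or trees avoids this, and the construction of Lemma 5 is optimal.

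The effect is already present with two structures on the line. A single structure is represented exactly, whereas domains made of two structures force a loss of order $\log m$.

### 4.3 A bound for arbitrary representations

**Theorem 16.** *Under the assumptions of Theorem 15, if $d\ge2$, then*
$$c_1(\mathcal D)\ge c\big(\log m+\log k\,\sqrt{\log m}\big).$$

**Proof.** Let $n=\lfloor\log_2k\rfloor\le N$. By the preceding proof, $\mathcal E$ contains a rescaled copy of $Y_J^n$. Lemmas 11 and 14 show that $\mathcal D$ has gap $cn\sqrt J$. Moreover, $\rho\mapsto\delta_\rho$ embeds $\mathcal E$ isometrically in $\mathcal D$, so $c_1(\mathcal D)\ge c_1(Y_J)\ge cJ$. ∎

El Hamri et al. (2022) relate $\mathcal{HW}_1$ to a classical Wasserstein distance by merging the structures, which gives an inequality in one direction. The next statement limits every two-sided reduction to classical transport on a finite space.

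**Corollary 17.** *Under the same assumptions, let $X$ be any metric space with $M\ge2$ points, and let $F:\mathcal D\to\mathcal P(X)$ be any map such that*
$$\mathcal{HW}_1(\varphi,\psi)\le\mathcal W_1(F\varphi,F\psi)\le\kappa\,\mathcal{HW}_1(\varphi,\psi).$$
*Then $M\ge k^{c\sqrt{\log m}/\kappa}$.*

**Proof.** Composing $F$ with the embedding of Theorem 4 gives $c_1(\mathcal D)\le C\kappa\log M$. Apply Theorem 16. ∎

For $k=m$ and bounded $\kappa$, the space $X$ must therefore be larger than any polynomial in the number of samples.

### 4.4 A bound for deeper hierarchies

Classes may themselves be grouped into superclasses. Put $\mathcal H_0=\mathbb R$ and $\mathcal H_L=\mathcal P^k(\mathcal H_{L-1})$, so that an element of $\mathcal H_L$ organizes $k^L$ samples into $L$ levels.

**Theorem 18.** *For $k\ge4$ and $L\ge1$, we have $c_1(\mathcal H_L)\ge(c\log k)^{L-1}$. In particular, for a sufficiently large fixed $k$, the distortion grows as a positive power of the number of samples.*

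**Proof.** Let $k_0=\lfloor\sqrt k\rfloor$ and $n=\lfloor\log_2k_0\rfloor$, so that $nk_0\le k$. We show by induction that $\mathcal P^{k_0}(\mathcal H_{L-1})$ has gap $(n/800)^{L-1}$. The theorem then follows by padding.

For $L=1$, any two points give gap $1$. Suppose that a finite set $Y\subset\mathcal P^{k_0}(\mathcal H_{L-1})$ witnesses the claim. Translations of the line act isometrically on $\mathcal H_{L-1}$. Large translations separate finite subsets, because the mean of all samples is 1-Lipschitz. Juxtaposing $n$ translates and padding gives a rescaled copy of $Y^n$ in $\mathcal H_L$. By Lemma 11, $\mathcal P^{k_0}(\mathcal H_L)$ has gap $(n/800)^L$. ∎

## 5. Conclusion

We have determined, up to constants and in every fixed dimension, how well the Hierarchical Wasserstein distance can be replaced by a distance between mean embeddings in $L_1$. The second level of the hierarchy multiplies the classical loss by $\log k\log m$.

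These are worst-case results about the divergence term in (1), and the hard examples use overlapping structures. They do not exclude risk bounds that discard the hierarchy altogether.

Several questions remain:

- For nonlinear representations in the plane with $k=m$, our results only place the distortion between $\log^{3/2}m$ and $\log^3m$.
- For very large $k$, Theorem 4 caps $c_1(\mathcal D)$ at $O(\log|\mathcal E|)$. We have not described the transition beyond $k=2^{\sqrt m}$.
- It would be useful to know which separation assumptions on classes and clusters remove some of the three logarithms.
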